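# Weak Vertex Predictions Give a Square-Root Approximation for Densest k-Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Densest $k$-Subgraph (DkS) when every vertex carries one independent label that reports its membership in a fixed optimum correctly with probability $1/2+\epsilon$. Anonymous (2026) obtained an $O(1+\sqrt{\Delta\log n}/\epsilon)$-approximation in this model, where $\Delta$ is the maximum degree. We give a polynomial-time $O(\sqrt D\,\epsilon^{-1/t})$-approximation, where $D\approx\min\{\Delta,n/k\}$ and the integer $t\ge1$ is roughly $\log k/\log D$. The algorithm is not told $\epsilon$. Once $k\ge D^{\lceil\log_2(1/\epsilon)\rceil}$, its factor is $O(\sqrt D)$ with a constant that does not depend on $\epsilon$.

Under the Planted Dense Subgraph Conjecture, the exponent $1/2$ is optimal for every fixed $\epsilon$, both in $\Delta$ and in $n/k$. The same conjecture rules out an $O(n^{1/4-\eta})$-approximation with predictions.

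## 1 Introduction

An instance of Densest $k$-Subgraph consists of an $n$-vertex graph $G=(V,E)$ and an integer $k$. The goal is a set of $k$ vertices inducing as many edges as possible.

Matching and greedy arguments give the factors $O(k)$, $O(\Delta)$ and $O(n/k)$ (see Feige et al., 2001). The BCCFV algorithm (Bhaskara et al., 2010) gives a $C_\eta n^{1/4+\eta}$-approximation in time $n^{O(1/\eta)}$ for every fixed $\eta>0$. Its finer guarantees are about $n^{\kappa(1-\kappa)}$ when $k=n^\kappa$, and about $\Delta^{1-\alpha}$ when $\Delta=n^\alpha$.

Anonymous (2026) studied DkS with persistent vertex predictions. An optimum $S^\star$ with $m^\star$ edges is fixed, and each vertex receives one independent membership label with advantage $\epsilon$ over a coin toss. Their main theorem gives, with high probability, the factor

$$O_\eta\Big(\min\big\{k,\ 1+\sqrt{\Delta\log n}/\epsilon,\ n^{1/4+\eta}\big\}\Big).$$

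Under the Strongish Planted Clique Hypothesis (SPCH), they exclude the factors $o(k)$ and $O(2^{c(\log n)^{2/3}})$.

Their prediction term is no better than the trivial $O(\Delta)$ when $\Delta\le\epsilon^{-2}\log n$, and it does not improve as $k$ grows. We show that both limitations can be removed.

**Contributions.** Define

$$D:=\max\big\{2,\min\{\Delta,\lceil n/k\rceil\}\big\},\qquad b:=\lceil\log_2D\rceil,\qquad t:=\min\{j\in\mathbb Z_{\ge1}: bD^j>k\}.\tag{1}$$

**Theorem 1** (Main approximation guarantee)**.** *There is an absolute constant $C$ with the following property. Fix $\eta>0$. For all $2\le k\le n$, $\epsilon\in(0,1/2)$ and $\delta\in(0,1)$, a randomized algorithm given $G$, $k$, $\delta$ and the labels of Definition 3, but not $\epsilon$, returns a size-$k$ set $S$ such that, with probability at least $1-\delta$,*

$$|E[S]|\ \ge\ \frac{m^\star}{\min\big\{Ck,\ \ C\sqrt D\,\epsilon^{-1/t},\ \ C_\eta n^{1/4+\eta}\big\}}.\tag{2}$$

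*Its running time is $n^{O(1/\eta)}+\mathrm{poly}(n,1/\delta)$.*

The middle term improves the earlier one in three ways.

- It is always $O(\sqrt D/\epsilon)$. The logarithm disappears, and $\Delta$ is replaced by $\min\{\Delta,n/k\}$.
- If $k\ge D^{\lceil\log_2(1/\epsilon)\rceil}$, then $t\ge\log_2(1/\epsilon)$ and the term is at most $2C\sqrt D$. For fixed $\epsilon$ and $D$, exhaustive search handles all smaller $k$. Thus in bounded-degree graphs, every fixed advantage yields the same factor $O(\sqrt\Delta)$.
- If $\epsilon=k^{-\gamma}$, the term is at most $Cb^\gamma D^{1/2+\gamma}$. The earlier bound is $O(k^\gamma\sqrt{\Delta\log n})$.

The following examples omit constant factors.

| Regime | Anonymous (2026) | Matching or BCCFV | Theorem 1 |
|---|---|---|---|
| $k=n^{3/4}$, fixed $\epsilon$, unrestricted $\Delta$ | $n^{1/4+\eta}$ | about $n^{3/16}$ | $n^{1/8}$ |
| $k=\sqrt n$, $\Delta=1/\epsilon=n^{0.1}$ | $n^{0.15}\sqrt{\log n}$ | about $n^{0.09}$ | $n^{0.07}$ |
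| $k=\sqrt n$, $\Delta=1/\epsilon=\log n$ | $\log^2n$ | $\log n$ | $\sqrt{\log n}$ |

Our second result shows that, conditionally, none of the exponents of $k$, $D$ and $n$ in (2) can be lowered.

**Theorem 2** (Optimality of the exponents)**.** *Assume the Planted Dense Subgraph Conjecture (Conjecture 11). Fix $\epsilon\in(0,1/2)$ and $\eta\in(0,1/4)$. No randomized polynomial-time algorithm with persistent vertex predictions, even one that knows $\epsilon$, attains any one of the factors*

$$O(k^{1-\eta}),\qquad O(\Delta^{1/2-\eta}),\qquad O\big((n/k)^{1/2-\eta}\big),\qquad O(n^{1/4-\eta})$$

*with a positive constant success probability.*

Theorem 2 gives polynomial hardness in $n$, but its assumption differs from SPCH, so it complements the earlier lower bound. Our algorithm takes polynomial time, whereas the earlier prediction subroutine is nearly linear, and our constant $C$ is large. We do not know whether the factor $\epsilon^{-1/t}$ is optimal when it is unbounded.

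**Challenges and techniques.** *Approximation algorithm.* Let $A$ be the adjacency matrix and $y$ the vector of debiased labels. The earlier algorithm scores vertices by $Ay$, whose entries have noise of order $\sqrt\Delta/\epsilon$. We suppress the eigenvalues of $A$ below a threshold $\theta$. This changes the signal by at most $\theta\sqrt k$ in Euclidean norm, whatever $\epsilon$ is.

Suppose we seek average degree about $a$. A local search either finds such a subgraph, or certifies that length-$t$ walk counts grow in norm at rate at most $\Lambda=2\sqrt{a\Delta}$. In the second case the filtered noise is $O(\theta(\Lambda/\theta)^t/\epsilon)$ per entry. Hence $\theta\approx\Lambda\epsilon^{-1/t}$ suffices.

A union bound over individual scores would restore a logarithm. Instead we tolerate a small constant rate of false positives and lower the maximum degree by a factor of 16 in each round. Vertices whose degree stays high are grouped into clusters. Only clusters meeting $S^\star$ matter, so the analysis involves only $\mathrm{poly}(k,D)$ vertices. This gives constant success probability. Although labels cannot be redrawn, adding fresh noise to them lets us amplify that probability.

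*Hardness.* In a planted random graph, new vertices with random edges are distributed like the vertices outside the planted set. We label the whole input as if it belonged to the optimum, and then add new vertices labeled zero until the background rate is right. After a random permutation, the labels are legal predictions.

## 2 Related Work

**Predictions for DkS and related problems.** The closest work is Anonymous (2026). We retain its model, its use of centered neighborhood scores followed by completion, and its matching and BCCFV fallbacks. Neighborhood sums of noisy labels also underlie Braverman et al. (2024), Cohen-Addad et al. (2024) and Ghoshal et al. (2025). Bui et al. (2026) study densest at-most-$k$ subgraph when the total prediction error is small compared with the optimum's size. In our model a constant fraction of all $n$ labels is typically wrong.

**Local and spectral methods.** High-degree removal, completion and the accumulation of small dense sets are standard (Feige et al., 2001; Bhaskara et al., 2010). Bhaskara et al. also obtain square-root guarantees in several random models. The link between walk growth and small dense sets appears in Andersen (2010). Our use of it follows the dichotomy of Arora et al. (2015) between few large eigenvalues and a small non-expanding set. We use the orientation bound on the spectral radius (Hayes, 2006) and the sorting argument of Candès et al. (2006). The inequality behind Lemma 10 is a form of reverse hypercontractivity (see Mossel et al., 2013), and we prove the case we need.

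**Side information.** Fichtenberger et al. (2025) combine spectral information with noisy labels for graph clustering. Saad and Nosratinia (2018) analyze a planted community with noisy labels. Theorem 1 makes no structural or distributional assumption on the graph.

## 3 Problem Setup and Persistent Vertex Predictions

Graphs are simple and undirected, and $2\le k\le n$. We write $E[S]$ for the edges induced by $S$, $\mathbf 1_S$ for its indicator vector, and $N[S]$ for its closed neighborhood. The adjacency matrix of $G$ is $A_G$. Adjacency matrices of subgraphs are padded with zeros to size $n\times n$. Unmarked norms are Euclidean or spectral, and distances are measured in $G$. A graph is *$a$-degenerate* if each of its nonempty subgraphs has a vertex of degree at most $a$.

Fix an optimum $S^\star$ and put $m^\star:=|E[S^\star]|$. The members of $E[S^\star]$ are the *optimum edges*.

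**Definition 3** (Persistent Vertex Prediction Model)**.** Given $(G,k,S^\star)$, the labels $\ell(u)\in\{0,1\}$ are drawn once, independently, with $\mathbb P[\ell(u)=\mathbf 1\{u\in S^\star\}]=1/2+\epsilon$.

Write $p:=1/2+\epsilon$ and $q:=1/2-\epsilon$, so that $\mathbb E[\ell(u)-q]=2\epsilon\,\mathbf 1\{u\in S^\star\}$.

## 4 Algorithm and Approximation for Persistent Vertex Predictions

We first give an algorithm that receives $\epsilon\in(0,1/2]$ and an integer target $a\ge1$, and succeeds with constant probability. We then remove both inputs and amplify.

Until the proof of Theorem 1, assume $k\ge b$. Then (1) gives

$$bD^{t-1}\le k<bD^t,\qquad b\le\min\{D,2\sqrt D\}.\tag{3}$$

Also, $\Delta>D$ implies $D\ge n/k$.

### 4.1 Filtering Algorithm

A *hit* is a set of at most $3k$ vertices inducing at least $ak/2$ edges. The algorithm halts as soon as a subroutine finds a hit. It uses three deterministic subroutines, none of which reads labels.

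**Lemma 4** (Completion)**.** *Given $\mu\in[0,1]^V$, one can compute in polynomial time a set $W$ with $|W|\le2k$ and the following property. If $\|\mu\|_1\le ck$ with $c\ge1$, then $2c\,|E[W]|\ge\mu^\top A_G\mathbf 1_T$ for every size-$k$ set $T$.*

To *test* $\mu$ is to compute this set and halt if it is a hit. If the test does not halt, then

$$\mu^\top A_G\mathbf 1_T<cak\quad\text{for every size-}k\text{ set }T.\tag{4}$$

**Lemma 5** (Pruning)**.** *Let $H$ be an induced subgraph of $G$, and let $\mathcal F$ be a list of vertex sets of size at most $k$. In polynomial time one finds either a hit or a set $Y$ such that:*

*(i) fewer than $ak$ optimum edges meet $Y$;*

*(ii) for each $W\in\mathcal F$, the edges of $H-Y$ that meet $W$ form an $a$-degenerate graph.*

Pruning a list obtained by sorting walk counts gives the next lemma.

**Lemma 6** (Slow growth of walks)**.** *Let $H$ be an induced subgraph of $G$ with degrees at most $\Delta'$, where $0<\Delta'\le aD$. Put $\Lambda:=2\sqrt{a\Delta'}$. Let $\mathcal B$ be a list of subsets of $V(H)$ of size at most $b$. In polynomial time one finds either a hit or a set $Y$, meeting fewer than $ak$ optimum edges, such that the adjacency matrix $A$ of $H-Y$ satisfies*

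$$\|A^t\mathbf 1_B\|\le3\Lambda^t\sqrt{|B|}\qquad\text{for all }B\in\mathcal B.$$

The parameters of round $i\ge0$ and the spectral filter are

$$\rho:=\lceil\sqrt D\,\epsilon^{-1/t}\rceil,\quad \Delta_i:=16^{-i}aD,\quad \theta_i:=2^{16-i}a\rho,\quad \nu_i:=2^{-i-6},\quad f_\theta(\lambda):=\frac{\lambda^{2t+1}}{\lambda^{2t}+\theta^{2t}}.$$

---

**Algorithm 1** Spectral filtering with known advantage

**Input:** $G$, $k$, the labels, $\epsilon$, and an integer $a\ge1$

**Output:** A hit, or failure

1. Let $X$ be the set of vertices of degree greater than $aD$. Test the indicator of any $\min\{k,|X|\}$ of them. Set $V_0:=V\setminus X$.
2. For $i=0,1,\dots$, as long as $\Delta_i>\theta_0$, perform steps 3–7.
3. *Prune.* For each $v\in V_i$, partition $N(v)\cap V_i$ into at most $\lceil\Delta_i/b\rceil$ nonempty sets of size at most $b$, called the *blocks of $v$*. Apply Lemma 6 to $G[V_i]$ with $\Delta'=\Delta_i$, listing all blocks and all singletons. Let $Y_i$ be the resulting set, and let $A_i$ be the adjacency matrix of $H_i:=G[V_i]-Y_i$.
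4. *Score.* Put each vertex of $V_i$ into $R_i$ independently with probability $\nu_i$. Set $y_u:=(\ell(u)-q)/(2\epsilon\nu_i)$ on $R_i$ and $y_u:=0$ elsewhere. Compute
$$s:=f_{\theta_i}(A_i)\,y,\qquad U_i:=\{v\in V(H_i):s_v\ge3\theta_i\}.$$
5. *Cluster.* Let $Q_i$ be the set of vertices of degree greater than $\Delta_i/16$ in $G[U_i]$. Link two vertices of $Q_i$ if their distance in $G$ is at most two. The connected classes are the *clusters*.
6. *Search the clusters.* For each cluster with at least $64k$ vertices, choose a subset $K'$ of size $64k$. Test the vector $\mu$ with $\mu_u:=|N(u)\cap K'|/\Delta_i$ on $U_i$ and zero elsewhere. Split every other cluster into at most 64 pieces of size at most $k$, and apply Lemma 5 once to $G$ and the list of all pieces.
7. *Restrict.* Set $V_{i+1}:=U_i\setminus(Q_i\cup R_i)$.
8. If the loop ends without a hit, report failure.

---

By induction, $G[V_i]$ has degrees at most $\Delta_i$. Every executed round has $\Delta_i>\theta_0\ge\max\{a,b\}$. Thus $16^i<D$, and there are at most $b$ rounds.

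The matrix $f_\theta(A)=A^{2t+1}(A^{2t}+\theta^{2t}I)^{-1}$ is rational, and $t=O(\log k)$. For rational $\epsilon$, the algorithm therefore runs in polynomial time in exact arithmetic.

### 4.2 Approximation Guarantee

**Proposition 7** (One run)**.** *If $m^\star\ge2^{24}a\rho k$, then Algorithm 1 finds a hit with probability at least $2/3$.*

Fix a round $i$ and condition on everything that precedes the choice of $R_i$. Every vertex whose label has been read has also been deleted. The labels on $V_i$ therefore still have their original product distribution.

Put $x:=\mathbf 1_{S^\star\cap V_i}$ and $F:=f_{\theta_i}(A_i)$. Then $\mathbb Ey=x$, and

$$s=A_ix-\xi+z,\qquad \xi:=(A_i-F)x,\qquad z:=F(y-x).\tag{5}$$

Under the conditioning, the bias $\xi$ is fixed and the noise $z$ is centered. We use the following notation.

- $L_i$ is the number of optimum edges of $H_i$ with an endpoint outside $U_i$.
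- $Z:=S^\star\cup\{u:|\xi_u|>\theta_i\}$.
- A block is *noisy* if at least $b/64$ of its vertices have $z_u>\theta_i$.
- $\mathcal E_i$ is the event that no vertex of $V_i$ within distance four of $Z$ has a noisy block.

We first control the filtered scores.

**Lemma 8** (Accuracy of filtered scores)**.** *Under this conditioning,*

$$\|\xi\|^2\le k\theta_i^2,\qquad \mathbb EL_i\le5k\theta_i,\qquad \mathbb P[\mathcal E_i]\ge1-(kD)^{-12}.$$

Next we bound the cost of deleting the vertices whose degree stays high.

**Lemma 9** (Cost of degree reduction)**.** *If $\mathcal E_i$ holds and round $i$ finds no hit, then at most $65ak$ optimum edges meet $Q_i$.*

A large cluster meeting $S^\star$ has enough well-connected neighbors for its test to halt, and small clusters are sparse after pruning. Appendices C.2 and C.3 prove these two lemmas.

*Proof of Proposition 7.* Suppose first that $|X|\ge k$. Then $\Delta>D$, so $D\ge n/k$. For the vector $\mu$ tested in step 1, the average of $\mu^\top A_G\mathbf 1_T$ over size-$k$ sets $T$ is at least $(k/n)\,kaD\ge ak$. By (4), the test halts. So if step 1 does not halt, it has tested $\mathbf 1_X$, and fewer than $ak$ optimum edges meet $X$.

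Let $L_i'$ count the optimum edges meeting $R_i$. If $R_i$ is never drawn, set $L_i=L_i'=0$ and regard $\mathcal E_i$ as true. Then

$$\mathbb E\sum_iL_i\le10k\theta_0,\qquad \mathbb E\sum_iL_i'\le2m^\star\sum_i\nu_i\le m^\star/16.$$

Apply Markov's inequality twice and take a union bound. With probability at least $3/4-b(kD)^{-12}\ge2/3$, all the events $\mathcal E_i$ hold, $\sum_iL_i\le80k\theta_0$, and $\sum_iL_i'\le m^\star/2$.

Suppose that this happens and no hit is found. An optimum edge that disappears in round $i$ meets $Y_i$, is counted by $L_i$, meets $Q_i$, or meets $R_i$. The final graph has degrees at most $\theta_0$, so it contains at most $k\theta_0/2$ optimum edges. Hence

$$m^\star\le ak+66akb+80k\theta_0+\frac{m^\star}2+\frac{k\theta_0}2.$$

By (3), $ak+66akb\le134ak\sqrt D\le k\theta_0/2$. Thus $m^\star\le162k\theta_0<2^{24}a\rho k$, contrary to the hypothesis. □

**Amplifying with persistent labels.** Plain repetition cannot help if the one available label vector is bad. Repetition with added noise can.

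**Lemma 10** (Amplification)**.** *Fix $(G,k,S^\star)$ and a number $\tau$. Suppose that, on labels of advantage $\epsilon/3$, an algorithm returns a size-$k$ set with at least $\tau$ edges with probability at least $1/2$. Given labels of advantage $\epsilon$, run it $\lceil(8/\delta)\ln(2/\delta)\rceil$ times. In each run, flip every original label independently with probability $1/3$. Then the best output has at least $\tau$ edges with probability at least $1-\delta$.*

**Removing the need to know $\epsilon$.** Candidates can be compared by their edge counts, so we can try a grid of advantages.

*Proof of Theorem 1.* Compute a maximal matching. If it has at least $k$ edges, take the endpoints of $k$ of them. Otherwise its endpoints form a vertex cover of size less than $2k$, and we apply Lemma 4 to the indicator of this cover. Either way, we obtain a candidate with at most $2k$ vertices and at least $\min\{k,m^\star/4\}\ge m^\star/(2k)$ edges. If $k<b$, then $2k<4\sqrt D$, and this candidate suffices for the first two terms of (2).

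If $k\ge b$, also run Algorithm 1 for every $a\in\{1,\dots,k\}$ and every advantage in $\{j/(6n):1\le j\le3n\}$. Let $\hat\epsilon$ be the least grid value that is at least the true advantage, and let $\hat\rho$ be the corresponding value of $\rho$. The actual labels are within total variation distance $1/6$ of labels with advantage $\hat\epsilon$.

- If $m^\star<2^{24}\hat\rho k$, the matching candidate has at least $m^\star/(2^{24}\hat\rho)$ edges.
- Otherwise let $a:=\lfloor m^\star/(2^{24}\hat\rho k)\rfloor\in\{1,\dots,k\}$. By Proposition 7, the run with $(a,\hat\epsilon)$ finds a hit with probability at least $2/3-1/6=1/2$. That hit has at least $m^\star/(2^{26}\hat\rho)$ edges.

Bring the best candidate to size $k$, by padding or by repeatedly deleting a vertex of minimum degree. A deletion from $j$ vertices keeps at least a $(j-2)/j$ fraction of the edges. In total we keep at least the fraction $\frac{k(k-1)}{3k(3k-1)}\ge\frac1{15}$.

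Apply Lemma 10 to this procedure. It is run with true advantage $\epsilon/3$, so $\hat\rho\le6\sqrt D\,\epsilon^{-1/t}$. This proves the first two terms of (2). Comparing with the BCCFV output gives the third. □

## 5 Hardness in the Persistent Vertex Prediction Model

Fix constants $0<\beta<\alpha<1$ and $0<\kappa\le\min\{1/2,1-\alpha\}$. For an integer $N$, put

$$k:=\lfloor N^\kappa\rfloor,\qquad p_0:=N^{\alpha-1},\qquad p_1:=k^{\beta-1}.$$

For $m\ge k$, let $\mathcal N_m:=\mathcal G(m,p_0)$. The distribution $\mathcal P_m$ is obtained from $\mathcal N_m$ by replacing the subgraph on a uniformly random size-$k$ set $P$ with a sample of $\mathcal G(k,p_1)$.

**Conjecture 11** (Planted Dense Subgraph Conjecture)**.** *For all such $\alpha,\beta,\kappa$, every randomized polynomial-time test has acceptance probabilities on $\mathcal N_N$ and $\mathcal P_N$ that differ by $o(1)$.*

This is the random planted model of Bhaskara et al. (2010), who single out $\alpha=\kappa=1/2$ as the barrier to improving their algorithm. Dhawan et al. (2023) prove low-degree lower bounds at the same threshold, for a planted set of binomial size.

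### 5.1 Simulating Persistent Predictions

Fix $\epsilon\in(0,1/2)$ and put $n:=k+\lceil2Np/q\rceil=\Theta_\epsilon(N)$.

**Lemma 12** (Predictions by padding)**.** *A randomized polynomial-time map sends an $N$-vertex graph to an $n$-vertex graph with labels, and has the following properties up to total variation error $o(1)$. On input $\mathcal N_N$, the output graph is distributed as $\mathcal N_n$. On input $\mathcal P_N$, it is distributed as $\mathcal P_n$; given this graph and its planted set $P$, the labels are independent and report membership in $P$ correctly with probability $p$.*

### 5.2 The Planted Dense Subgraph Reduction

Definition 3 requires the predicted set to be an exact optimum. The next lemma supplies this along with the gap. Put $h:=\lceil3\log_2n\rceil$.

**Lemma 13** (Gap and optimality)**.** *Each of the following holds with probability $1-o(1)$. Under $\mathcal N_n$, every size-$k$ set induces at most $hk$ edges. Under $\mathcal P_n$, the set $P$ is the unique optimum, $|E[P]|\ge k^{1+\beta}/8$, and $\Delta=O_\epsilon(N^\alpha)$.*

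*Proof of Theorem 2.* Suppose an algorithm attains one of the listed factors with probability at least a constant $\gamma>0$. Apply Lemma 12 and run the algorithm, stopping it at its polynomial time bound. Accept if it returns a size-$k$ set with more than $hk$ edges.

On $\mathcal N_N$, this test accepts with probability $o(1)$. On $\mathcal P_N$, Lemmas 12 and 13 show that, up to error $o(1)$, the labels are legal predictions for $S^\star=P$. The test then accepts with probability at least $\gamma-o(1)$, provided the approximation factor is $o(k^\beta/\log n)$. We choose parameters to ensure this.

- For the factor $O(k^{1-\eta})$, take $\kappa=\eta/4$, $\alpha=1-\eta/4$ and $\beta=1-\eta/2$.
- For the other three, take $\alpha=\kappa=1/2$ and $\beta=(1-\eta)/2$. Then $\Delta$ and $n/k$ are $O_\epsilon(\sqrt N)$. Each factor is $O_\epsilon(N^{1/4-\eta/2})$, while $k^\beta=\Theta(N^{1/4-\eta/4})$.

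In every case the test contradicts Conjecture 11. □

## References

R. Andersen. A local algorithm for finding dense subgraphs. *ACM Transactions on Algorithms*, 6(4), 2010.

Anonymous. Learning-augmented approximation algorithms for densest k-subgraph. Submitted to ICLR 2027, 2026.

S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *Journal of the ACM*, 62(5), 2015.

A. Bhaskara, M. Charikar, E. Chlamtac, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest k-subgraph. In *STOC*, 2010.

V. Braverman, P. Dharangutte, V. Shah, and C. Wang. Learning-augmented maximum independent set. In *APPROX/RANDOM*, 2024.

T. Bui, L. Nguyen, and H. T. Vu. Fast and simple densest subgraph with predictions. arXiv:2505.12600, 2026.

E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59(8), 2006.

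V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, and D. Panigrahi. Learning-augmented approximation algorithms for maximum cut and related problems. In *NeurIPS*, 2024.

A. Dhawan, C. Mao, and A. S. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135, 2023.

U. Feige, G. Kortsarz, and D. Peleg. The dense k-subgraph problem. *Algorithmica*, 29(3), 2001.

H. Fichtenberger, M. Kapralov, E. Kochetkova, S. Lattanzi, D. Mazzali, and W. Wrzos-Kaminska. Spectral clustering with side information. arXiv:2511.17326, 2025.

S. Ghoshal, K. Makarychev, and Y. Makarychev. Constraint satisfaction problems with advice. In *SODA*, 2025.

T. P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. In *FOCS*, 2006.

E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23(3), 2013.

H. Saad and A. Nosratinia. Recovering a single community with side information. arXiv:1809.01738, 2018.

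## A Overview of the Appendix

Appendix B proves the completion and pruning lemmas. Appendix C proves the remaining lemmas for Theorem 1, and Appendix D proves those for Theorem 2.

## B Deferred Technical Preliminaries

*Proof of Lemma 4.* Let $W_1$ index the $k$ largest entries of $A_G\mu$, and let $W_2$ index the $k$ largest entries of $A_G\mathbf 1_{W_1}$. Put $W:=W_1\cup W_2$. The vector $\mu/c$ has entries in $[0,1]$ that sum to at most $k$. Therefore

$$2|E[W]|\ge\mathbf 1_{W_2}^\top A_G\mathbf 1_{W_1}\ge(\mu/c)^\top A_G\mathbf 1_{W_1}\ge(\mu/c)^\top A_G\mathbf 1_T.\qquad\square$$

*Proof of Lemma 5.* Start with $Y=\varnothing$. Repeat the following while $|Y|<k$ and some $W\in\mathcal F$ violates (ii).

Among the edges of $H-Y$ that meet $W$, minimum-degree peeling finds a nonempty subgraph of minimum degree greater than $a$. Let $J$ be its vertex set. Note that $1\le|J\cap W|\le k$.

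- If $|J\setminus W|\le|J\cap W|$, put $J':=J$.
- Otherwise let $J'$ consist of $J\cap W$ and any $|J\cap W|$ vertices of $J\setminus W$. Each of the latter has more than $a$ neighbors in $J\cap W$.

In both cases $1\le|J'|\le2k$ and $|E[J']|\ge a|J'|/2$. Add $J'$ to $Y$.

The added sets are disjoint, so $|E[Y]|\ge a|Y|/2$ throughout, and there are at most $k$ iterations. If the process ends with $|Y|\ge k$, then $|Y|<3k$ and $Y$ is a hit. Otherwise (ii) holds, and we test $\mathbf 1_Y$. Either this gives a hit, or (4) with $T=S^\star$ gives (i). □

## C Complete Proofs for the Approximation Guarantee

### C.1 Slow Growth of Walks

*Proof of Lemma 6.* Let $A_H$ be the adjacency matrix of $H$. For each $B\in\mathcal B$ and $0\le j<t$, sort $V(H)$ by nonincreasing value of $w:=A_H^j\mathbf 1_B$. Cut this order into consecutive sets $W_1,W_2,\dots$ of size $k$, the last possibly smaller. Apply Lemma 5 to $H$ and the list of all these sets. Suppose it returns $Y$ rather than a hit.

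For a listed set $W$, let $A_W$ be the adjacency matrix of the edges of $H-Y$ that meet $W$. By degeneracy, these edges can be oriented with outdegrees at most $a$. So $A_W=M+M^\top$ for a nonnegative matrix $M$ with row sums at most $a$ and column sums at most $\Delta'$. Hence $\|A_W\|\le2\sqrt{a\Delta'}=\Lambda$. For every vector $g$ supported on $W$, we have $Ag=A_Wg$, and thus $\|Ag\|\le\Lambda\|g\|$.

Fix $B$ and $j<t$, and let $g:=A^j\mathbf 1_B$. Entrywise, $0\le g\le w$. For $r\ge2$, each entry of $w$ on $W_r$ is at most the average of $w$ on $W_{r-1}$. Therefore $\|g|_{W_r}\|\le\|w|_{W_{r-1}}\|_1/\sqrt k$, and

$$\|Ag\|\le\Lambda\sum_r\|g|_{W_r}\|\le\Lambda\Big(\|g\|+\frac{\|w\|_1}{\sqrt k}\Big).$$

Now $\|w\|_1\le(\Delta')^j|B|$ and $\Delta'/\Lambda\le\sqrt D/2$. Also $|B|D^j\le k$ by (3). Together these give $\|w\|_1/\sqrt k\le2^{-j}\Lambda^j\sqrt{|B|}$. Consequently,

$$\frac{\|A^{j+1}\mathbf 1_B\|}{\Lambda^{j+1}}\le\frac{\|A^j\mathbf 1_B\|}{\Lambda^j}+2^{-j}\sqrt{|B|}.$$

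Summing over $0\le j<t$ proves the lemma. □

### C.2 Accuracy of Filtered Scores

*Proof of Lemma 8.* For $u\ge0$ and $1\le j\le2t$, we have $u^j\le1+u^{2t}$. Apply this with $u=|\lambda|/\theta$ and $j\in\{1,t+1\}$ to obtain

$$|\lambda-f_\theta(\lambda)|\le\theta,\qquad |f_\theta(\lambda)|\le\theta^{1-t}|\lambda|^t.\tag{6}$$

*Bias.* The first inequality gives $\|A_i-F\|\le\theta_i$. Since $\|x\|^2\le k$, we get $\|\xi\|^2\le k\theta_i^2$.

*Noise.* The coordinates of $y$ are independent, and each lies in an interval of length $\sigma:=1/(2\epsilon\nu_i)=2^{i+5}/\epsilon$. Put $\Lambda_i:=2\sqrt{a\Delta_i}=2\cdot4^{-i}a\sqrt D$. Then

$$\Lambda_i/\theta_i\le2^{-15-i}\epsilon^{1/t}.\tag{7}$$

Let $B$ be a block or a singleton of $V_i$, and let $T\subseteq B$. The second inequality in (6), the nonnegativity of $A_i$ and Lemma 6 give

$$\|F\mathbf 1_T\|\le\theta_i^{1-t}\|A_i^t\mathbf 1_T\|\le\theta_i^{1-t}\|A_i^t\mathbf 1_B\|\le3\theta_i(\Lambda_i/\theta_i)^t\sqrt{|B|}.$$

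With (7), this yields

$$\sigma\|F\mathbf 1_T\|\le3\cdot2^{-10t}\,\theta_i\sqrt{|B|}.\tag{8}$$

Since $F$ is symmetric, $\sum_{u\in T}z_u=\langle F\mathbf 1_T,y-x\rangle$.

*Lost edges.* For $v\in V_i$, inequality (8) with $T=B=\{v\}$ bounds the standard deviation of $z_v$ by $\theta_i$. So $\mathbb E|z_v|\le\theta_i$. By (5), a vertex $v\in V(H_i)\setminus U_i$ has $(A_ix)_v\le3\theta_i+|\xi_v|+|z_v|$. Summing over such $v\in S^\star$ and using Cauchy–Schwarz,

$$\mathbb EL_i\le3k\theta_i+\sqrt k\,\|\xi\|+k\theta_i\le5k\theta_i.$$

*Noisy blocks.* A noisy block has a subset $T$ with $\sum_{u\in T}z_u>\theta_ib/64$. For a fixed $T$, Hoeffding's inequality and (8) bound the probability of this by

$$\exp\Big(-\frac{2(b/64)^2}{9\cdot2^{-20t}\,b}\Big)=\exp\big(-2^{20t-11}b/9\big)\le e^{-56tb}.$$

By (3), $kD<bD^{t+1}\le D^{3t}$. A fixed block is therefore noisy with probability at most

$$2^be^{-56tb}\le D^{-55t}\le(kD)^{-18}.$$

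The set $Z$ is fixed under the conditioning, and the bias bound gives $|Z|\le2k\le kD$. Moreover $\Delta+1\le kD$, because either $\Delta\le D$ or $n\le kD$. At most $|Z|(\Delta+1)^4\le(kD)^5$ vertices lie within distance four of $Z$, and each has at most $kD$ blocks. A union bound shows that $\mathcal E_i$ fails with probability at most $(kD)^{-12}$. □

### C.3 Cost of Degree Reduction

*Proof of Lemma 9.* Call $u\in U_i$ *genuine* if $z_u\le\theta_i$. By (5), a genuine vertex has $(A_ix)_u-\xi_u\ge2\theta_i$. Thus

$$|\xi_u|>\theta_i\qquad\text{or}\qquad|N(u)\cap S^\star|\ge\theta_i.\tag{9}$$

In either case $u$ is within distance one of $Z$.

*Clusters meeting $S^\star$ stay near $Z$.* Let $v\in Q_i$ be within distance four of $Z$. It has at most $\lceil\Delta_i/b\rceil\le2\Delta_i/b$ blocks, and none is noisy. Hence at most $\Delta_i/32$ of its neighbors in $V_i$ have $z_u>\theta_i$. Since $v$ has more than $\Delta_i/16$ neighbors in $U_i$, it has more than $\Delta_i/32$ genuine neighbors.

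In particular, $v$ is within distance two of $Z$, so every vertex linked to $v$ is again within distance four of $Z$. As $S^\star\subseteq Z$, induction along links shows that every vertex of a cluster meeting $S^\star$ has more than $\Delta_i/32$ genuine neighbors.

*These clusters are small.* Suppose a cluster meeting $S^\star$ has at least $64k$ vertices, and let $\mu$ be its tested vector. Degrees in $G[V_i]$ are at most $\Delta_i$, so $\mu\in[0,1]^V$ and $\|\mu\|_1\le64k$. The mass of $\mu$ on genuine vertices exceeds $64k/32=2k$. At most $k$ vertices have $|\xi_u|>\theta_i$, by Lemma 8. So (9) gives

$$\mu^\top A_G\mathbf 1_{S^\star}\ge k\theta_i.$$

By (7) and $\Delta_i\ge a$, we have $\theta_i\ge2^{15}\Lambda_i\ge64a$. This contradicts (4) with $c=64$. Hence every cluster meeting $S^\star$ is split into pieces in step 6.

*Counting edges.* Let $Y'$ be the set returned by Lemma 5 in step 6. Fewer than $ak$ optimum edges meet $Y'$. Any other optimum edge that meets $Q_i$ meets a piece $W$ of some cluster $K$.

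For a fixed piece $W$, these edges form an $a$-degenerate graph on a subset of $S^\star\cap N[K]$. There are thus at most $a|S^\star\cap N[K]|$ of them. Distinct clusters are at distance at least three, so the sets $N[K]$ are disjoint. The total is at most

$$ak+64a\sum_K|S^\star\cap N[K]|\le65ak.\qquad\square$$

### C.4 Amplification

*Proof of Lemma 10.* Let $\ell'$ be a flipped copy of $\ell$. Each of its labels is correct with probability $\frac23p+\frac13q=\frac12+\frac\epsilon3$, and the pairs $(\ell(u),\ell'(u))$ are independent. We claim that all nonnegative functions $\phi,\psi$ satisfy

$$\mathbb E[\phi(\ell)^2\psi(\ell')^2]\ge(\mathbb E\phi(\ell))^2\,(\mathbb E\psi(\ell'))^2.\tag{10}$$

*One coordinate.* Let $\pi$ be the joint law, with marginals $\pi_1$ and $\pi_2$. Each transition probability is at least $1/3$, and each value of $\pi_2$ is at most $2/3$. Hence $\pi=\frac12(\pi_1\otimes\pi_2)+\frac12\pi'$ for some coupling $\pi'$ of the same marginals.

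If either mean is zero, (10) is trivial. Otherwise scale both means to one, and let $\sigma_1,\sigma_2$ be the two standard deviations. Cauchy–Schwarz under $\pi'$ gives $\mathbb E_\pi[\phi\psi-1]\ge-\sigma_1\sigma_2/2$. Keeping only the product part gives

$$\mathbb E_\pi(\phi\psi-1)^2\ge\tfrac12\big((1+\sigma_1^2)(1+\sigma_2^2)-1\big)\ge\sigma_1\sigma_2.$$

Therefore $\mathbb E_\pi[\phi^2\psi^2]=1+2\mathbb E_\pi[\phi\psi-1]+\mathbb E_\pi(\phi\psi-1)^2\ge1$.

*Several coordinates.* Condition on the last pair and apply the induction hypothesis to the others. Then apply the one-coordinate case to the conditional means of $\phi$ and $\psi$. This proves (10).

*Repetition.* Let $\psi(\ell')\in[0,1]$ be the algorithm's success probability on labels $\ell'$, so $\mathbb E\psi\ge1/2$. Let $\phi$ be the indicator of the vectors $\ell$ with $\mathbb E[\psi(\ell')\mid\ell]<\delta/8$, and put $\zeta:=\mathbb E\phi$. By (10),

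$$\zeta^2/4\le\mathbb E[\phi(\ell)\psi(\ell')]\le\zeta\delta/8,$$

so $\zeta\le\delta/2$. Given any other $\ell$, the runs are independent and each succeeds with probability at least $\delta/8$. They all fail with probability at most $\delta/2$. □

## D Proofs for Hardness in the Persistent Vertex Prediction Model

### D.1 Predictions by Padding

*Proof of Lemma 12.* Draw $N':=k+\mathrm{Bin}(n-k,q/p)$. The binomial has mean at least $2N$, so $N'<N$ with probability at most $e^{-N/4}$. In that case return an arbitrary output. Otherwise:

1. Add $n-N$ new vertices. Join each pair containing a new vertex independently with probability $p_0$.
2. Let $W$ consist of the old vertices and $N'-N$ new ones. Assign independent $\mathrm{Bernoulli}(p)$ labels on $W$, and the label zero elsewhere.
3. Permute the vertices uniformly at random.

Sampling to sufficiently high inverse-polynomial precision adds only $o(1)$ error. On input $\mathcal N_N$, these steps produce a graph distributed as $\mathcal N_n$.

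For the planted case, consider an ideal experiment. Draw a graph from $\mathcal P_n$ with planted set $P$. Form $W$ from $P$ by adding each other vertex independently with probability $q/p$, and label as in step 2. Given the graph and $P$, the labels are independent. They equal one with probability $p$ on $P$ and with probability $(q/p)p=q$ elsewhere. This is the required distribution.

In the ideal experiment, $|W|$ has the law of $N'$. Condition both experiments on the same value $N'\ge N$. In both, $(P,W)$ is then a uniformly random nested pair of sets of sizes $k$ and $N'$. Given $(P,W)$, the edges and labels are independent, with the same probabilities in both experiments. So the two laws differ only on the event $N'<N$. □

### D.2 Gap and Optimality

*Proof of Lemma 13.* Since $\alpha+\kappa\le1$, we have $kp_0\le1$. Under $\mathcal N_n$, the probability that some set of $j\le k$ vertices induces at least $hj$ edges is at most

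$$\sum_{j=1}^kn^j\Big(\frac{e\,jp_0}{2h}\Big)^{hj}\le\sum_{j\ge1}(n2^{-h})^j=o(1).$$

This proves the first claim. The same bound applies to subsets of $V\setminus P$ under $\mathcal P_n$.

Under $\mathcal P_n$, the probability that some vertex outside $P$ has at least $h$ neighbors in $P$ is at most $n(kp_0)^h/h!=o(1)$. By Chernoff bounds, with probability $1-o(1)$, all degrees in $G[P]$ lie between $k^\beta/4$ and $2k^\beta$, and each vertex meets $O_\epsilon(N^\alpha)$ edges outside $E[P]$. Since $k^\beta\le N^\alpha$, this gives the bounds on $|E[P]|$ and $\Delta$.

On these events, exchange $j\ge1$ vertices of $P$ for $j$ vertices outside it. The exchange loses at least $jk^\beta/8$ edges and gains at most $2hj$. For large $N$ the loss exceeds the gain, so $P$ is the unique optimum. □
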